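\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Dt}{\Delta t}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Radial Basis Interpolation with Lebesgue Constant One\\ for Meshfree Stochastic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun and Bao analyse a meshfree gradient projection method assuming that radial basis interpolation is second order accurate and has nonnegative cardinal functions. Thin-plate splines violate this assumption. We construct kernels that satisfy it. For every dimension $d\ge2$ and every $K$ there is a radial function which, scaled by $h$, has nonnegative cardinal functions and Lebesgue constant one on every finite set with at most $K$ nodes in each ball of radius $2h$. In a region with fill distance $h$, its error on $C^2$ functions is $O(h^2)$ outside a boundary layer of width $O(h\log(1/h))$. No separation is required, so Halton points are covered. For separated nodes an elementary explicit kernel suffices. For bounded smooth coefficients, the resulting scheme has gradient error $O(\Dt+h^2/\Dt)$. Rescaling is unavoidable: a fixed kernel that is $C^2$ off the origin and has a positive Fourier transform produces, on every sufficiently dense node set, a negative weight at every non-node point of a given compact subset of the domain.
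\end{abstract}

\textbf{keywords:} stochastic optimal control, radial basis functions, Lebesgue constant, Halton points, ultrametric matrices

\section{Introduction}
The gradient projection method of Gong et al.\ \cite{gong} solves a stochastic control problem by repeatedly solving its adjoint backward stochastic differential equation (BSDE). Sun and Bao \cite{SB} replace its tensor grids by Halton points, with moving least squares or radial basis function (RBF) interpolation. They obtain the gradient error $O(\Dt+h^2/\Dt)$, where $h$ is the fill distance. Their analysis needs an interpolant with error $O(h^2)$ whose cardinal functions are nonnegative with sum at most one \cite[Section 4.1]{SB}. They illustrate the accuracy with thin-plate splines and the sign condition with Shepard's method, but exhibit no interpolant with both properties.

The sign condition matters because interpolation is applied $T/\Dt$ times. Bounded Lebesgue constants are known for certain kernels at quasi-uniform nodes on compact manifolds \cite{HNW} and on lattices \cite{bej}, but a bound above one does not control so many repetitions. The bound one is known for the univariate exponential and Brownian bridge kernels \cite{SZH}. In higher dimensions, piecewise linear interpolation has both properties but needs a triangulation, and the recent meshfree analysis \cite{HRW} gives up interpolation and weakens the stability requirement. We know of no earlier radial kernel with both properties for $d\ge2$. Halton points add a further obstacle, since they are not quasi-uniform \cite{GHS}.

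In this paper we construct such kernels. They are Newtonian potentials whose pole is replaced by a cusp at the scale of the nodes. A conical cusp suffices for separated nodes (Theorem \ref{explicit}). Our main result, Theorem \ref{main}, uses a cusp $|x|^\beta$ with small $\beta$ and requires only a bound on the number of nodes in a ball of radius $2h$. In both cases positivity holds on all of $\R^d$, and second order accuracy holds away from the edge of the node cloud. For bounded smooth coefficients this yields the rate of \cite{SB} with no unverified hypothesis on the interpolant (Theorem \ref{control}). In the other direction, no standard kernel works at a fixed scale, however the nodes are placed (Theorem \ref{fixed}).

Several ideas are borrowed. The link between nonnegative kriging weights and potential theory goes back to Matheron \cite{math}. Our random walk is a relative of the walk on spheres \cite{mul} and of the Lyons--Sullivan discretization \cite{LS}. The sign pattern of inverse ultrametric matrices is due to Mart\'inez, Michon and San Mart\'in \cite{MMS}. The main new step is a perturbation of that result which is uniform as points coalesce.

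Section \ref{scheme} recalls the scheme and Section \ref{kernels} defines the kernels. Section \ref{analysis} contains the error analysis, and Section \ref{limits} the limits on further improvement.

\section{The gradient projection scheme}\label{scheme}
The problem is to minimize
\[
J(u)=\E\Big[\int_0^Tj(x_t,u_t)\,dt+k(x_T)\Big],\qquad dx_t=b(x_t,u_t)\,dt+\sigma(x_t,u_t)\,dW_t,
\]
over deterministic controls with values in a closed convex set $\mathbf C$, for a given $x_0\in\R^d$. Put $\mathcal H=j+p\cdot b+\operatorname{tr}(q^\top\sigma)$ and $f=D_x\mathcal H$. The adjoint pair solves $-dp_t=f\,dt-q_t\,dW_t$ with $p_T=D_xk(x_T)$, and $J'(u)|_t=\E\,D_u\mathcal H(x_t,p_t,q_t,u_t)$.

Let $\Dt=T/N$ and $t_n=n\Dt$. Let $U_N$ consist of the controls with a constant value $u_n$ on each $[t_n,t_{n+1})$. Let $\xi$ be distributed according to a fixed tensor Gauss--Hermite rule with at least two points per coordinate, and put
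\[
y_n(x)=x+b(x,u_n)\Dt+\sigma(x,u_n)\sqrt{\Dt}\,\xi .
\]
Given nodes $X=\{x_1,\dots,x_M\}$ and an operator $I\phi=\sum_i\phi(x_i)\ell_i$, the scheme of \cite{SB} starts from $p_N=D_xk$ and computes, for $x\in X$,
\begin{equation}\label{bsde}
\begin{aligned}
q_n(x)&=\Dt^{-1/2}\,\E\big[Ip_{n+1}(y_n(x))\,\xi^\top\big],\\
p_n(x)&=\E\big[Ip_{n+1}(y_n(x))\big]+\Dt\,f(x,p_n(x),q_n(x),u_n).
\end{aligned}
\end{equation}

Write $\Omega_h=\{x:\dist(x,X)\le h\}$, and let $B(x,r)$ denote an open ball. The two properties that we shall establish are
\begin{equation}\tag{P}\label{P}
\ell_i\ge0,\qquad\sum_i\ell_i=1\qquad\text{on }\R^d,
\end{equation}
and, whenever $\phi\in C^2(\R^d)$ and $B(x,r)\subset\Omega_h$,
\begin{equation}\tag{E}\label{Err}
|I\phi(x)-\phi(x)|\le Ch^2\sup_{B(x,r)}|D^2\phi|+Ce^{-cr/h}\sup_{X\cup B(x,r)}|\phi| .
\end{equation}
By \eqref{P}, the Lebesgue constant $\sup_x\sum_i|\ell_i(x)|$ equals one. The bound \eqref{Err} is $O(h^2)$ once $r\ge(2/c)h\log(1/h)$.

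\section{Radial basis functions for the projection method}\label{kernels}
From now on $d\ge2$, and $X$ is finite and nonempty. For a radial kernel $\Phi$, we let $I\phi$ be the usual interpolant from
\[
S_X=\Big\{c_0+\sum_{i=1}^Mc_i\Phi(\cdot-x_i):\ \sum_{i=1}^Mc_i=0\Big\}.
\]

\subsection{Node sets}
\begin{definition}
The set $X$ is $(K,h)$-sparse if every open ball of radius $2h$ contains at most $K$ nodes.
\end{definition}

Nodes of a sparse set may be arbitrarily close to each other.

\begin{lemma}\label{halton}
Let $X$ be the first $M$ Halton points in pairwise coprime bases $b_1,\dots,b_d\le\bar b$, and let $h=\sqrt d\,\bar bM^{-1/d}$. Then $[0,1]^d\subset\Omega_h$, and $X$ is $(K,h)$-sparse with $K$ independent of $M$.
\end{lemma}
\begin{proof}
Divide the cube into half-open boxes with sides $b_i^{-k_i}$. By the Chinese remainder theorem, the indices of the Halton points in one box form a residue class modulo $\prod_ib_i^{k_i}$. Put $s=M^{-1/d}$. If the sides are chosen in $[s,\bar bs)$, every box contains a node. If they are chosen in $(s/\bar b,s]$, every box contains at most one node, and a ball of radius $2h$ meets at most $(4\sqrt d\,\bar b^2+2)^d$ boxes.
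\end{proof}

\subsection{Two kernels}
Let $G$ be the radial fundamental solution of $-\Delta$ on $\R^d$. The first kernel is
\begin{equation}\label{cone}
\Psi_{\rm cone}(x)=-\gamma(|x|),\qquad\gamma(r)=\int_0^r\min(1,t^{1-d})\,dt .
\end{equation}
Thus $\gamma(r)=r$ for $r\le1$. For $r\ge1$ it equals $1+\log r$ when $d=2$ and $2-1/r$ when $d=3$.

For the second kernel, fix a smooth radial probability density $\eta$ supported in $B(0,1/2)$. Put $\omega=\eta*\eta$ and $\vartheta(|x|)=\omega(x)/\omega(0)\in[0,1]$. For $0<\beta\le1/2$ define
\begin{equation}\label{cusp}
\Psi_\beta(x)=\chi(|x|)+\beta\,(G*\omega)(x),\qquad\chi(r)=\int_0^1\vartheta(r/s)\,\beta s^{\beta-1}\,ds\ \ge0 .
\end{equation}

\begin{lemma}\label{shape}
The function $\Psi_\beta$ is continuous, smooth off the origin, equal to $\beta G$ for $|x|\ge1$, and strictly conditionally positive definite of order one. Moreover
\[
\chi(r)=1-Ar^\beta+\beta g_0(r),\qquad1\le A\le1+C\beta,\quad g_0(0)=0,\quad|g_0'|\le C,
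\]
with $C$ independent of $\beta$.
\end{lemma}
\begin{proof}
Substitution gives $1-\chi(r)=\beta r^\beta\int_r^\infty(1-\vartheta(t))t^{-\beta-1}dt$. The formula therefore holds with
\[
A=1+\beta\int_0^1(1-\vartheta(t))t^{-\beta-1}dt,\qquad g_0(r)=\int_0^1(1-\vartheta(rt))t^{-\beta-1}dt .
\]
The bounds and the regularity follow, since $\vartheta$ is smooth and $\vartheta(0)=1$. For $|x|\ge1$ we have $\chi(|x|)=0$ and $G*\omega=G$.

The Fourier transform $\hat\omega=\hat\eta^2$ is nonnegative, and positive near zero. Hence the transform of $\chi(|\cdot|)$ is positive everywhere. Finally, if $\sum c_i=0$, then
$\sum_{i,j}c_ic_j(G*\omega)(x_i-x_j)=\int|\nabla\sum_ic_i(G*\eta)(\cdot-x_i)|^2\ge0$.
\end{proof}

\subsection{Summary of the algorithm}
\begin{enumerate}
\item If the nodes are at least $(d+5)a$ apart, take $\Phi=\Psi_{\rm cone}(\cdot/a)$. If they are only $(K,h)$-sparse, take $\Phi=\Psi_\beta((4K+4)\cdot/h)$ with $\beta$ from Theorem \ref{main}.
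\item Factor the interpolation matrix once.
\item Run the gradient projection iteration of \cite{SB}, using this interpolant in \eqref{bsde}.
\end{enumerate}

\section{Error analysis}\label{analysis}
We first reduce \eqref{P} and \eqref{Err} to a local mean value property. We then verify that property for each kernel, and finally return to the control problem.

\subsection{Estimates from a mean value property}
\begin{lemma}\label{walk}
Let $\Phi$ be continuous and equal to a multiple of $G$ plus a constant for $|x|\ge1$. Let $h\ge1$. Suppose that a Markov chain on $\R^d$ has transition probabilities $\mu_x$, with $\mu_x=\delta_x$ for $x\in X$, such that:
\begin{enumerate}
\item[(i)] its steps have length at most $\Lambda$;
\item[(ii)] $\int s\,d\mu_x=s(x)$ whenever $s$ is affine or is one of the translates $\Phi(\cdot-x_i)$;
\item[(iii)] it reaches $X$ with positive probability from every point, and from points of $\Omega_h$ it does so within $m$ steps with probability at least $\theta\in(0,1)$.
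\end{enumerate}
Then every $s\in S_X$ attains its minimum over $\R^d$ at a node. If interpolation from $S_X$ is uniquely solvable, then \eqref{P} and \eqref{Err} hold with constants depending only on $\Lambda,m,\theta$.
\end{lemma}
\begin{proof}
Denote the chain by $z_n$. Since $\sum_{i\ge1}c_i=0$, a function $s\in S_X$ tends to $c_0$ at infinity and has mean $c_0$ over large spheres. So it attains its minimum. Start the chain at a minimum point. By (ii), $s(z_n)=\min s$ almost surely for every $n$. By (iii), the minimum is attained at a node. Applying this to $\ell_i$ gives \eqref{P}, since constants are reproduced.

For \eqref{Err}, start at $x$. Let $\tau$ be the hitting time of $X$, and let $n$ be the largest integer with $n\Lambda<r$. Up to time $n$ the chain stays in $B(x,r)\subset\Omega_h$. Hence $\mathbb P(\tau>i)\le(1-\theta)^{\lfloor i/m\rfloor}$ for $i\le n$, and $\E\min(\tau,n)\le m/\theta$. The chain is a martingale, so Taylor's formula gives
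\[
|\E\phi(z_n)-\phi(x)|\le\frac{\Lambda^2m}{2\theta}\sup_{B(x,r)}|D^2\phi| .
\]
Also $I\phi(x)=\E I\phi(z_n)$, and $I\phi=\phi$ on $X$. By \eqref{P},
\[
|I\phi(x)-\E\phi(z_n)|\le2\,\mathbb P(\tau>n)\sup_{X\cup B(x,r)}|\phi| .
\]
These two bounds imply \eqref{Err}, because $n\ge r/\Lambda-1$ and $h\ge1$.
\end{proof}

\begin{theorem}\label{explicit}
Suppose that distinct nodes are at least $(d+5)a$ apart. Then interpolation with $\Psi_{\rm cone}(\cdot/a)$ is uniquely solvable and satisfies \eqref{P}. For $h\ge a$ it satisfies \eqref{Err}, with constants depending only on $d$ and an upper bound for $h/a$.
\end{theorem}
\begin{proof}
Scale so that $a=1$, and put $R=d+4$. We have $d\gamma(R)<R$. For $d=2$ this reads $2(1+\log6)<6$, and for $d\ge3$ we have $d\gamma(R)<d+d/(d-2)\le d+3$. Define $\varepsilon>0$ by $1+\varepsilon=R/(d\gamma(R))$, and note that $1+\varepsilon<R/2$.

If $\dist(x,X)>1+\varepsilon$, let $\mu_x$ be uniform on $\partial B(x,\varepsilon)$. All translates are harmonic in this ball, so (ii) holds.

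Now let $0<r=|x-x_i|\le1+\varepsilon$ and $B=B(x_i,R)$. Let $dS$ be normalized surface measure on $\partial B$ and $\Pi_z(x)$ the corresponding Poisson kernel. On $B$, each $s$ in (ii) is a harmonic function plus $c\,\Psi_{\rm cone}(\cdot-x_i)$ for some $c$. Therefore
\[
s(x)=\int\Pi_z(x)s(z)\,dS(z)+c\,(\gamma(R)-\gamma(r)),\qquad s(x_i)=\int s\,dS+c\,\gamma(R).
\]
Eliminating $c$ shows that (ii) holds for
\[
\mu_x=\alpha\,\delta_{x_i}+(\Pi_z(x)-\alpha)\,dS(z),\qquad\alpha=1-\gamma(r)/\gamma(R)>0 .
\]
This measure has mass one. It is nonnegative because $\gamma(r)\ge r/(1+\varepsilon)$ and
\[
\Pi_z(x)\ge\frac{1-r/R}{(1+r/R)^{d-1}}\ge1-\frac{dr}R=1-\frac r{(1+\varepsilon)\gamma(R)}\ge\alpha .
\]

A step of the first kind reduces $\dist(x,X)$ by at least $\varepsilon/2$ with probability bounded below in terms of $d$. A step of the second kind ends at a node with probability at least $1-\gamma(1+\varepsilon)/\gamma(R)$. This proves (iii), and (i) holds with $\Lambda=2R$.

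If $s\in S_X$ vanishes on $X$, then Lemma \ref{walk} applied to $\pm s$ gives $s\equiv0$. Only the $i$th translate is nondifferentiable at $x_i$, so all coefficients vanish. Interpolation is thus uniquely solvable, and Lemma \ref{walk} gives the rest.
\end{proof}

\subsection{Estimates for nearly ultrametric matrices}
Without separation, a ball may contain several nodes clustered at many scales. For small $\beta$, their distances raised to the power $\beta$ are close to an ultrametric. We need a quantitative form of the theorem of \cite{MMS}, which we obtain from the recursion of Nabben and Varga \cite{NV}. Write $\one$ for the vector of ones.

\begin{lemma}\label{ultra}
For every $n$ there is $\kappa=\kappa_n>0$ with the following property. If $t$ is an ultrametric on at most $n$ points with values in $[0,1]$, then the matrix $(1-t_{ij})$ has an inverse $V$, and
\[
\kappa\le(V\one)_i\le1,\qquad\kappa\,(t_{ij}^{-1}-1)\le-V_{ij}\le t_{ij}^{-1}-1\quad(i\ne j).
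\]
\end{lemma}
\begin{proof}
We use induction, with $\kappa_1=1$. Let $\tau=\max t_{ij}>0$. The matrix $U'=(1-t_{ij}/\tau)$ is block diagonal with smaller blocks. So $V'=(U')^{-1}$ satisfies the bounds for $t/\tau$, with constant $\kappa_{n-1}$. Put $v=V'\one$. Since $U'v=\one$, we have $1\le\sum v_i\le n$, and hence $D=\tau+(1-\tau)\sum v_i\in[1,n]$. Our matrix is $\tau U'+(1-\tau)\one\one^\top$. The Sherman--Morrison formula gives
\[
V=\frac{V'}\tau-\Big(\frac1\tau-1\Big)\frac{vv^\top}D,\qquad V\one=\frac vD .
\]
Since $t^{-1}-1=\tau^{-1}(\tau/t-1)+(\tau^{-1}-1)$, the bounds hold with $\kappa_n=\kappa_{n-1}^2/n$.
\end{proof}

\begin{lemma}\label{matrix}
For all $n\ge1$ and $L\ge1$ there are $\beta_0,c>0$ such that the following holds for $0<\beta\le\beta_0$. Let $r\le1$ be a metric on at most $n$ points, and let $g$ be a symmetric matrix with
\[
|g_{ij}|\le L,\qquad|g_{ij}-g_{lj}|\le Lr_{il},\qquad P_{ij}:=1-r_{ij}^\beta+\beta g_{ij}\ge\beta/L .
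\]
Then $P$ has an inverse $Q$, with $-Q_{ij}\ge c\beta$ for $i\ne j$ and $(Q\one)_i\le2$. Moreover, $Q\phi$ has positive entries whenever $1/L\le\phi_i\le L$ and $|\phi_i-\phi_l|\le Lr_{il}$ for all $i,l$.
\end{lemma}
\begin{proof}
We shall choose first $\delta\in(0,1)$ and then $\beta_0$. Constants $C$ depend only on $n,L$, and constants $C_\delta$ also on $\delta$.

\emph{Step 1: clusters.} Let $\rho_{ij}$ be the minimum, over chains from $i$ to $j$, of the length of the longest link. It is an ultrametric with $r/n\le\rho\le r$. For some $\lambda\in\{1,\delta,\dots,\delta^{n^2}\}$, no value of $\rho$ lies in $(\delta\lambda,\lambda]$. Write $i\sim j$ if $\rho_{ij}\le\delta\lambda$, and call the equivalence classes clusters. We require $\beta\le1/2$ and $\delta^{(n^2+1)\beta}\ge1/2$, so that $(\delta\lambda)^\beta\ge1/2$.

Put $t_{ij}=\rho_{ij}^\beta$ if $i\sim j$, and $t_{ij}=1$ otherwise. Then $t$ is an ultrametric and $\rho^\beta\le t\le2\rho^\beta$. The matrix $V$ of Lemma \ref{ultra} is block diagonal over the clusters. We have $P=V^{-1}+\beta e$, where $e=e'+e''$ and
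\[
e'_{ij}=g_{ij}-(r_{ij}^\beta-\rho_{ij}^\beta)/\beta,\qquad e''_{ij}=(t_{ij}-\rho_{ij}^\beta)/\beta .
\]

\emph{Step 2: differences of $e$.} Call a symmetric matrix $a$ \emph{$B$-regular} if, for all indices,
\[
|a_{ij}|\le B,\qquad|a_{ij}-a_{lj}|\le Bt_{il},\qquad t_{ij}\,|a_{ij}-a_{lj}-a_{im}+a_{lm}|\le Bt_{il}t_{jm}.
\]
The entries of $e''$ lie in $[0,\log(1/\lambda)]$, depend only on the two clusters, and vanish within a cluster. Hence $e''$ is $C_\delta$-regular.

We claim that $e'$ is $C$-regular. Concavity gives $0\le(r^\beta-\rho^\beta)/\beta\le n\rho^\beta$, which proves the first bound. If $\rho_{il}<\rho_{ij}$, then $\rho_{lj}=\rho_{ij}\le\min(r_{ij},r_{lj})$, and the mean value theorem gives
\begin{equation}\label{d1}
|e'_{ij}-e'_{lj}|\le C\rho_{il}\,\rho_{ij}^{\beta-1}.
\end{equation}
If $\rho_{il}\ge\rho_{ij}$, then also $\rho_{il}\ge\rho_{lj}$, and we use the concavity bound on both entries. In either case $|e'_{ij}-e'_{lj}|\le C\rho_{il}^\beta$, which is the second bound.

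It follows that the mixed difference is at most $C\min(\rho_{il},\rho_{jm})^\beta$. This proves the third bound when $\max(\rho_{il},\rho_{jm})\ge\rho_{ij}$. Otherwise $\rho_{im}=\rho_{lj}=\rho_{ij}$, and \eqref{d1} in either variable gives
\begin{equation}\label{d2}
|e'_{ij}-e'_{lj}-e'_{im}+e'_{lm}|\le C\min(\rho_{il},\rho_{jm})\,\rho_{ij}^{\beta-1}.
\end{equation}
Since $\min(x,y)\le(xy)^\beta$ for $x,y\in[0,1]$, the right side is at most $C(\rho_{il}\rho_{jm}/\rho_{ij})^\beta$. The claim follows.

\emph{Step 3: inversion.} Let $\|F\|$ be the largest of the absolute row sums $|(F\one)_i|$, the absolute column sums $|(F^\top\one)_i|$, and the numbers $t_{ij}|F_{ij}|$. This is a norm on matrices, and $\|V\|\le1$. If $a$ is $B$-regular, then
\begin{equation}\label{prod}
\|FaF'\|\le n^2B\,\|F\|\,\|F'\| .
\end{equation}
Indeed, for an entry with $i\ne j$, insert
\begin{equation}\label{split}
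a_{lm}=a_{ij}+(a_{lj}-a_{ij})+(a_{im}-a_{ij})+(a_{ij}-a_{lj}-a_{im}+a_{lm})
\end{equation}
into $\sum_{l,m}F_{il}a_{lm}F'_{mj}$. For a row sum, use
$|(Fa)_{im}|=|(F\one)_ia_{im}+\sum_lF_{il}(a_{lm}-a_{im})|\le nB\|F\|$. Column sums are treated symmetrically.

By \eqref{prod}, the series $Q=\sum_{k\ge0}(-\beta)^kV(eV)^k$ converges for small $\beta$. It inverts $P$, and
\begin{equation}\label{neu}
\|Q-V\|\le C_\delta\beta,\qquad\|Q-V+\beta VeV\|\le C_\delta\beta^2 .
\end{equation}

\emph{Step 4: signs.} Let $i\sim j$ with $i\ne j$. Then $(Ve''V)_{ij}=0$ and $1-t_{ij}\ge1-\delta^\beta\ge\frac\beta2\log\frac1\delta$. Lemma \ref{ultra}, \eqref{prod} and \eqref{neu} give
\begin{equation}\label{s1}
-t_{ij}Q_{ij}\ge\beta\Big(\frac\kappa2\log\frac1\delta-C-C_\delta\beta\Big).
\end{equation}

Next let $i\not\sim j$. Then $V_{ij}=0$, $e_{ij}=P_{ij}/\beta\ge1/L$, and $\rho_{ij}^{\beta-1}\le1/\lambda$. Only indices $l\sim i$ and $m\sim j$ contribute to $(VeV)_{ij}$. For these $e''_{lm}$ is constant, and $(\delta\lambda)^\beta\ge1/2$ gives
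\begin{equation}\label{tight}
\rho_{il}\le2\delta\lambda\,t_{il},\qquad\rho_{jm}\le2\delta\lambda\,t_{jm},\qquad\min(\rho_{il},\rho_{jm})\le4\delta\lambda\,t_{il}t_{jm}.
\end{equation}
Apply \eqref{split} to $e$. The first term contributes at least $\kappa^2/L$ to $(VeV)_{ij}$. By \eqref{d1}, \eqref{d2} and \eqref{tight}, the others contribute at most $C\delta$ in absolute value. Hence
\begin{equation}\label{s2}
-Q_{ij}\ge\beta\,(\kappa^2/L-C\delta-C_\delta\beta).
\end{equation}

Finally, $|\phi_l-\phi_i|\le Ct_{il}$ always, and $|\phi_l-\phi_i|\le C\delta t_{il}$ if $l\sim i$. Use the identity $(F\phi)_i=(F\one)_i\phi_i+\sum_lF_{il}(\phi_l-\phi_i)$ for $F=V$ and for $F=Q-V$. This gives
\begin{equation}\label{s3}
(Q\phi)_i\ge\kappa/L-C\delta-C_\delta\beta .
\end{equation}
Also $(Q\one)_i\le1+C_\delta\beta$. Choosing $\delta$ small and then $\beta_0$ small in \eqref{s1}, \eqref{s2} and \eqref{s3} completes the proof.
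\end{proof}

\subsection{Interpolation without separation}
\begin{theorem}\label{main}
For every $d\ge2$ and every integer $K\ge1$ there is $\beta\in(0,1/2]$ with the following property. For every $h>0$ and every $(K,h)$-sparse set $X$, interpolation with $\Psi_\beta((4K+4)\cdot/h)$ is uniquely solvable and satisfies \eqref{P} and \eqref{Err}, with constants depending only on $d$ and $K$.
\end{theorem}
\begin{proof}
Scale so that $h=4K+4$ and the kernel is $\Psi_\beta$. Lemma \ref{shape} gives unique solvability. We construct the measures of Lemma \ref{walk}.

Fix $x\notin X$. The $K+1$ shells $R-2<|y-x|<R+2$, for $R=h+2,h+6,\dots,2h-2$, are disjoint subsets of $B(x,2h)$. Take the smallest $R$ whose shell has no node, and put $B=B(x,R)$. Let $y_0=x$, and let $y_1,y_2,\dots$ be the nodes in $B$. There are at most $K$ of them, and they lie in $B'=\overline{B(x,R-2)}$.

Write the Green function of $B$ as $G_B(y,z)=G(y-z)-H_B(y,z)$, and put
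\[
\Gamma(y,z)=\Psi_\beta(y-z)-\beta H_B(y,z),\qquad y\in\overline B,\ z\in B' .
\]
Then $\Gamma(\cdot,z)$ vanishes on $\partial B$ and differs from $\Psi_\beta(\cdot-z)$ by a harmonic function. On $B'\times B'$ the function $\Gamma$ is symmetric, and the mean value property of $H_B$ gives
\[
\Gamma(y,z)=\chi(|y-z|)+\beta\int G_B(y,w)\,\omega(w-z)\,dw\ge c(d,K)\,\beta .
\]
Set $r_{ij}=|y_i-y_j|/(4h)\le1$ and $A'=A(4h)^\beta=1+O(\beta)$. By Lemma \ref{shape},
\[
P_{ij}:=\Gamma(y_i,y_j)/A'=1-r_{ij}^\beta+\beta g_{ij},
\]
where
\[
g_{ij}=\frac{1-A'}{\beta A'}+\frac{g_0(|y_i-y_j|)+(G*\omega)(y_i-y_j)-H_B(y_i,y_j)}{A'} .
\]
The functions $G*\omega$ and $H_B$ are smooth on the relevant compact sets, and $R$ takes finitely many values. So the hypotheses of Lemma \ref{matrix} hold with $n=K+1$ and some $L=L(d,K)$ independent of $\beta$. After enlarging $L$, each Poisson kernel $\Pi_z$ of $B$, restricted to the points $y_i$, is an admissible vector $\phi$ in that lemma. Fix $\beta=\min(\beta_0,1/2)$ and let $Q=P^{-1}$.

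Let $s$ be affine or a translate $\Psi_\beta(\cdot-x_i)$. Translates centred outside $B$ are harmonic near $\overline B$, because the shell is empty. Hence there are coefficients $c_j$ such that
\[
s(y)=\int\Pi_z(y)s(z)\,dS(z)+\sum_{j\ne0}c_j\Gamma(y,y_j),\qquad y\in B .
\]
Evaluate this at the points $y_i$ and apply row $0$ of $Q$. The last sum drops out, and we obtain
\begin{equation}\label{mean}
Q_{00}\,s(x)=\sum_{j\ne0}(-Q_{0j})\,s(y_j)+\int(Q\Pi_z)_0\,s(z)\,dS(z).
\end{equation}
All weights on the right are positive by Lemma \ref{matrix}. Taking $s=1$ shows that their total is $Q_{00}$. Dividing by $Q_{00}$ defines a probability measure $\mu_x$, measurable in $x$, which satisfies (i) with $\Lambda=2h$ and satisfies (ii).

If $B$ contains a node, then $\mu_x(X)\ge c\beta/(c\beta+2)$, since $Q_{00}=\sum_{j\ne0}(-Q_{0j})+(Q\one)_0$. This covers all $x\in\Omega_h\setminus X$. If $B$ contains no node, then $\mu_x$ is uniform on $\partial B$, and the distance to $X$ drops by at least one with positive probability. Thus (iii) holds with $m=1$, and Lemma \ref{walk} applies.
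\end{proof}

\begin{remark}
By Lemma \ref{halton}, one radial function, rescaled with $M$, has Lebesgue constant one on the first $M$ Halton points for every $M\ge2$. Its error is at most $CM^{-2/d}\|\phi\|_{C^2}$ at distance at least $CM^{-1/d}\log M$ from the boundary of the cube. The $\beta$ supplied by the proof is extremely small, so Theorem \ref{main} is an existence result. The kernel \eqref{cone} has no such parameter.
\end{remark}

\subsection{Convergence analysis for the optimal control}
Assume that $b$, $\sigma$, $D_ub$, $D_u\sigma$, $D_xj$, $D_uj$ and $D_xk$ are bounded together with all their $x$-derivatives, uniformly in $u\in\mathbf C$. Let $I$ satisfy \eqref{P} and \eqref{Err} with fixed constants, as in Theorem \ref{explicit} or \ref{main}. Put $R_h=4\log(1/h)$ and assume, for a fixed $A_0\ge1$, that
\begin{equation}\label{cloud}
h^2\le\Dt,\qquad x_0\in X\subset B(x_0,A_0R_h),\qquad B(x_0,R_h+1)\subset\Omega_h .
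\end{equation}
A dilated and translated Halton set with $O((R_h/h)^d)$ points meets the conditions on $X$. Below, $\Dt$ is small and all constants are uniform in $u\in U_N$.

Property \eqref{P} defines a Markov chain on $X$. Start at $Z_0=x_0$, put $Y_n=y_n(Z_n)$ using an independent copy $\xi_n$ of $\xi$, and let $Z_{n+1}=x_i$ with probability $\ell_i(Y_n)$. The discrete expectation of \cite{SB}, evaluated without sampling error, is the expectation for this chain. So on $[t_n,t_{n+1})$ the discrete gradient is
\[
J_N'(u)=\E\,D_u\mathcal H(Z_n,p_n(Z_n),q_n(Z_n),u_n).
\]

\begin{lemma}\label{along}
For $\phi\in C^2_b(\R^d)$ and $n<N$, we have $\E|(I\phi-\phi)(Y_n)|^2\le Ch^4\|\phi\|_{C^2}^2$.
\end{lemma}
\begin{proof}
Let $\mathcal V(y)=\exp\sqrt{1+|y-x_0|^2}$. Taylor's formula gives $\E\mathcal V(y_n(x))\le(1+C\Dt)\mathcal V(x)$. We have $\mathcal V\le Ch^{-4A_0}$ on $X$, so \eqref{Err} with $r=1$ gives $I\mathcal V(y)\le(1+Ch^2)\mathcal V(y)$ for $|y-x_0|\le R_h$. Hence $(1+C\Dt)^{-n}\mathcal V(Y_n)$ is a supermartingale until $Y_n$ leaves this ball. The probability of leaving before time $N$ is therefore at most $Ce^{-R_h}=Ch^4$. Inside the ball $|I\phi-\phi|\le Ch^2\|\phi\|_{C^2}$, and everywhere $|I\phi-\phi|\le2\|\phi\|_\infty$.
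\end{proof}

The remaining argument follows \cite{gong,SB}.

\begin{theorem}\label{control}
Under the assumptions of this subsection,
\[
\sup_{u\in U_N}\|J'(u)-J_N'(u)\|_{L^2(0,T)}\le C(\Dt+h^2/\Dt).
\]
\end{theorem}
\begin{proof}
The exact adjoint $p(t,x)$ is the gradient of the expected remaining cost, and $q=(D_xp)\sigma$. Both are bounded with bounded derivatives on each time interval. The moments of $\xi$ are Gaussian up to order three. So by Taylor's formula, $q$ and $p$ satisfy \eqref{bsde}, with $I$ omitted, up to $O(\Dt)$ and $O(\Dt^2)$ respectively.

Let $\mu_n$ and $\nu_n$ now denote the errors in $p$ and $q$ at $(t_n,Z_n)$, and let $\E_n$ be expectation given $Z_n$. Then $\mu_N=0$ and
\[
\mu_n=\E_n\mu_{n+1}+\Dt\,\delta f_n+R_n,\qquad\sqrt{\Dt}\,\nu_n=\E_n[\mu_{n+1}\xi_n^\top]+R_n',
\]
with $|\delta f_n|\le C(|\mu_n|+|\nu_n|)$. Lemma \ref{along} gives $\E|R_n|^2\le C(\Dt^4+h^4)$ and $\E|R'_n|^2\le C(\Dt^3+h^4)$. By the inequalities of Bessel and Young, for any $\lambda>0$,
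\begin{align*}
\tfrac12\Dt|\nu_n|^2&\le\E_n|\mu_{n+1}|^2-|\E_n\mu_{n+1}|^2+|R_n'|^2,\\
|\mu_n|^2&\le(1+\lambda\Dt)|\E_n\mu_{n+1}|^2+C(\Dt+\lambda^{-1})\big(\Dt|\mu_n|^2+\Dt|\nu_n|^2+|R_n|^2/\Dt\big).
\end{align*}
Fix $\lambda$ so that $C(\Dt+\lambda^{-1})\le1/4$ for small $\Dt$. Adding the inequalities and applying Gronwall's lemma gives
\begin{equation}\label{energy}
\max_n\E|\mu_n|^2+\Dt\sum_{n<N}\E|\nu_n|^2\le C(\Dt^2+h^4/\Dt^2).
\end{equation}

Let $\psi(x)=D_u\mathcal H(x,p(t_n,x),q(t_n,x),u_n)$ and $v_i(x)=\E[\psi(x_{t_n})\mid x_{t_i}=x]$. These functions are uniformly bounded in $C^4$. Taylor's formula and Lemma \ref{along} give $|\E v_{i+1}(Z_{i+1})-\E v_i(Z_i)|\le C(\Dt^2+h^2)$. Summing over $i<n$, we get $|\E\psi(Z_n)-J'(u)|_{t_n}|\le C(\Dt+h^2/\Dt)$. The theorem follows from this, from \eqref{energy}, and from the Lipschitz continuity of $J'(u)$ on each time interval.
\end{proof}

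For $h=O(\Dt)$ the bound is $O(\Dt)$. This is the gradient accuracy required for first order convergence of the controls in \cite[Theorem 3.1 and the following remark]{SB}.

\section{Limits of the construction}\label{limits}
We now allow any polynomial space $\pi_{m-1}$, $m\ge0$, in place of the constants, with the usual moment conditions on the coefficients.

\subsection{The order and the cusp}
Two classical observations explain the form of our results. The first is Korovkin's. Nonnegative weights satisfy $\sum_i\ell_i(x)|x_i-x|^2\ge\dist(x,X)^2$. So on a fixed ball, one of the functions $1,y_1,\dots,y_d,|y|^2$ has error at least $cM^{-2/d}$. The rate obtained above on Halton points is therefore optimal among all nonnegative weights on all sets of $M$ nodes.

The second is the flat spot familiar from Shepard's method. Suppose that $\Phi$ is radial and differentiable, and that $\ell_i\ge0$ and $\sum_i\ell_i\le1$ near a node $x_j$. Then $\sum_i\ell_i$ and every $\ell_i$ with $i\ne j$ have an extremum at $x_j$. So every interpolant has zero gradient there. For $m\ge2$ this contradicts the reproduction of linear functions. For $m\le1$, the function $\Phi(\cdot-x_i)-\Phi(\cdot-x_j)$ shows that $\nabla\Phi(x_j-x_i)=0$ for all $i$. When $M\ge2$, this excludes Gaussians, multiquadrics and differentiable thin-plate splines at every scale.

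\subsection{The scale}
Kernels with a cusp, such as $-|x|$ and $e^{-|x|}$, escape that argument. To treat them we use the standard Fourier condition for conditional positive definiteness \cite[Chapter 8]{wen}, in the following form. There is a function $w\ge0$, positive on a set of positive measure, such that
\begin{equation}\label{fourier}
\iint\Phi(x-y)g(x)g(y)\,dx\,dy=\int w\,|\hat g|^2\qquad\text{for all real }g\in C_c^\infty\text{ with }g\perp\pi_{m-1}.
\end{equation}
Mat\'ern kernels, polyharmonic splines and $\Psi_\beta$ all satisfy this condition for a suitable $m$.

\begin{theorem}\label{fixed}
Let $d\ge2$. Let $\Phi$ be continuous, even and $C^2$ on $\R^d\setminus\{0\}$, and assume \eqref{fourier}. Let $\Omega$ be bounded and open, and let $D\subset\Omega$ be compact. There is $h_0>0$ such that every finite $X\subset\overline\Omega$ with fill distance at most $h_0$ in $\Omega$ satisfies
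\[
\min_i\ell_i(x)<0\qquad\text{for every }x\in D\setminus X .
\]
\end{theorem}
\begin{proof}
Sufficiently dense sets are unisolvent for $\pi_{m-1}$, so the $\ell_i$ exist. Suppose that there are sets $X_n$ with fill distances tending to zero, and points $z_n\in D\setminus X_n$ at which all weights are nonnegative. We may assume $z_n\to z\in D$. Let $T_n$ be the positive multiple of $\sum_i\ell_i(z_n)\delta_{x_i}-\delta_{z_n}$ for which
\[
|T_n1|+|T_n(y-z_n)|+T_n|y-z_n|^2=1 .
\]
This normalization is possible: if the last term vanishes, then all weights vanish and the first term does not.

Taylor's formula and positivity bound $|T_n\phi|$ by a constant times the $C^2$ norm of $\phi$ on a fixed ball. Also, the mass of $T_n$ outside $B(z_n,r)$ is at most $r^{-2}$. So a subsequence converges on $C^2$ functions to a distribution $T$ supported in $\overline\Omega$. The normalization shows that $T\ne0$. Moreover, $T$ annihilates $\pi_{m-1}$ and is a finite measure outside each neighbourhood of $z$.

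The linear system for the cardinal functions says that $\Phi*T_n$ agrees on $X_n$ with a polynomial $P_n\in\pi_{m-1}$. We claim that $\Phi*T_n\to\Phi*T$ uniformly on each compact set not containing $z$. To see this, split $T_n$ by a smooth cutoff that equals one near $z$ and has support disjoint from that set. The inner part acts on a family that is compact in $C^2$. The outer part has bounded mass and acts on a family that is compact in $C^0$. The claim follows.

Approximating a unisolvent subset of $\Omega\setminus\{z\}$ by nodes, we find that $P_n$ converges to some $P\in\pi_{m-1}$. Thus $F=\Phi*T-P$ is continuous off $z$ and vanishes on $\overline\Omega\setminus\{z\}$. In $\Omega$ it is therefore a finite sum $\sum a_\alpha\partial^\alpha\delta_z$.

Take $\zeta\in C_c^\infty$ and $\zeta_\varepsilon=\zeta((\cdot-z)/\varepsilon)$. On bounded sets, $\Phi*\zeta_\varepsilon$ and its gradient are $O(\varepsilon^{d-1})$. Its second derivatives are $o(\varepsilon^{d-2})$, since $\int D^2\zeta=0$ and $\Phi$ is continuous. Because $d\ge2$,
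\[
\langle F,\zeta_\varepsilon\rangle=T(\Phi*\zeta_\varepsilon)-\int P\zeta_\varepsilon\longrightarrow0 .
\]
Choosing $\zeta(y)=y^\alpha$ near the origin gives $a_\alpha=0$. So $F$ is continuous on $\R^d$ and vanishes on $\overline\Omega$.

Finally, put $\eta_\varepsilon=\varepsilon^{-d}\eta(\cdot/\varepsilon)$ and apply \eqref{fourier} to $g=T*\eta_\varepsilon$. This gives
\[
\int w\,|\hat T|^2|\hat\eta_\varepsilon|^2=T(F*\eta_\varepsilon*\eta_\varepsilon).
\]
For small $\varepsilon$, the function $F*\eta_\varepsilon*\eta_\varepsilon$ vanishes on a fixed neighbourhood of $z$. It also tends to zero uniformly on $\overline\Omega$. Hence the right side tends to zero. By Fatou's lemma, the analytic function $\hat T$ vanishes on a set of positive measure. Thus $T=0$, a contradiction.
\end{proof}

\begin{remark}
Within this class of kernels, both dependences in Theorem \ref{main} are necessary. The kernel must change with $h$. It must also change with $K$, since every finite set is $(K,1)$-sparse for some $K$. For $d=1$ neither is needed, because $-|x|$ gives piecewise linear interpolation.
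\end{remark}

\end{document}
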